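# An Approximate Min-Cut Theorem for Resilience to Cascading Failures in Planar and $K_{3,h}$-Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flow networks with one origin and one destination in which overloaded links fail irreversibly. The margin of resilience is the least total capacity that an adversary must remove to prevent delivery of the inflow. To a cut with residual capacity $\Delta$ and link capacities $C_e$ we assign the ratio $\Delta^2/\sum_e\min\{C_e,\Delta\}$, and we let $\Gamma$ be the smallest such ratio. No routing policy that cannot anticipate the first disturbance has a margin above $2\Gamma$. If the network has no $K_{3,h}$ minor, a margin of $\Gamma/(960h)$ is achieved by reserving a fixed headroom on each link. Routing within the remaining capacity can be done centrally, given the set of failed links, or by a one-hop back-pressure rule, given buffers at the nodes. Thus $\Gamma$ determines the optimal margin up to an absolute constant on all planar networks, where we also compute a constant-factor optimal policy in polynomial time. The topological condition is exact: on a minor-closed class of graphs, with parallel links allowed, $\Gamma$ is within a constant factor of the optimal margin if and only if the class omits some $K_{3,h}$.

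## I. Introduction

In a static flow network, the max-flow min-cut theorem says how much capacity can be lost before demand cannot be met: it is the residual capacity of a minimum cut. This answer fails when overloaded links trip. A small reduction in the capacity of a heavily loaded link then removes the whole link, and the rerouted flow makes other links easier to trip. It is natural to ask what replaces the minimum cut in this situation, and which routing policies attain it.

Overload cascades have often been studied by simulation, as in [2]. For dynamical flow networks, the resilience attainable by local routing is governed by node residual capacities [3]. The min-cut residual capacity is recovered when flow control keeps each link within its perturbed capacity [4]. See [5] for a survey.

Our starting point is the work of Savla, Como and Dahleh [1], where the policy does not see the disturbance and a link fails as soon as its flow reaches its reduced capacity. They bound the margin of resilience from above by two recursions. One models centralized routing and runs over all subsets of links. The other is tight for local routing on trees of out-degree at most three, under a monotonicity hypothesis. They list general topologies, policies with more information, and efficient approximation as open directions.

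Several other results are related. Deliberate capacity reduction can avert cascades under local routing [6]. Equal spare capacity is optimal against random attacks in a model with uniform load redistribution [7]. Flow–cut gaps are known for flows that must be reroutable after one link failure [8]. In network interdiction [10], [11] the cost of destroying a link is given, and in [9] protection is bought from a separate budget. Here that cost is the unused capacity of the link, so protection competes with throughput on every cut at once. To our knowledge, no earlier result determines the optimal margin under the failure rule of [1] within a constant factor on planar networks.

This paper optimizes over all routing policies under that failure rule, allowing cycles, arbitrary degrees and arbitrary capacities. It makes four contributions. First, we introduce a cut quantity $\Gamma$ and show that $2\Gamma$ bounds the margin of every policy. Second, we prove a lower bound that matches within a factor $O(h)$ on networks with no $K_{3,h}$ minor. The same bounds hold for the centralized recursion of [1]. Third, we show that excluding some $K_{3,h}$ is necessary for a constant factor on a minor-closed class. Finally, we give a polynomial-time constant-factor algorithm for planar networks. Our policies use either global knowledge of failures or node buffers. The narrower class of local policies in [1] has neither, and cannot achieve these bounds (Example 1).

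The main step is an inequality showing that headrooms chosen separately for each link fit simultaneously on every cut. Its proof combines uncrossing of cuts with random sampling in the spirit of [15]. Truncated capacities are familiar from multiroute flows [14], and the back-pressure rule is adapted from [12], [13].

Section II describes the model. Section III states the results and Section IV proves them. Section V concludes, and the Appendix contains a convergence lemma.

We use the following notation. A link $e$ has tail $\sigma_e$ and head $\tau_e$. For a node set $X$, $\partial X$ is the set of links with tail in $X$ and head outside $X$. For a vector $a$ indexed by links and a link set $F$, $a(F)=\sum_{e\in F}a_e$. Also $[s]^+=\max\{s,0\}$. Paths, components, planarity and minors refer to the underlying simple undirected graph. A graph has a $K_{3,h}$ minor if it has $3+h$ disjoint connected node sets such that each of the first three is adjacent to each of the other $h$.

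## II. Dynamical Model and Problem Formulation

A network is a connected directed multigraph $\mathcal N=(\mathcal V,\mathcal E,C)$ with $m$ links and capacities $C_e>0$. It has an origin $o$ with no incoming links and a destination $d$ with no outgoing links. A constant inflow $\lambda>0$ enters at $o$.

A *cut* is a node set $X$ with $o\in X$ and $d\notin X$. Its residual capacity is
$$\Delta(X)=C(\partial X)-\lambda .$$
We assume that $\Delta_{\min}:=\min_X\Delta(X)>0$. A *feasible equilibrium flow* is an $o$–$d$ flow $f$ of value $\lambda$ with $f_e<C_e$ for all $e$.

At time $t=0,1,\dots$, the state consists of the active links $\mathcal E(t)$, the capacities $C(t)\ge0$, the link flows $f(t)\geq0$, and the buffer contents $x(t)\ge 0$, with $x_d\equiv0$. Initially $\mathcal E(0)=\mathcal E$ and $C(0)=C$. Under a disturbance process $\delta(1),\delta(2),\ldots\in\mathbb R_+^{\mathcal E}$, which may depend on the state,
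$$C(t+1)=C(t)-\delta(t+1),\qquad \mathcal E(t+1)=\{e\in\mathcal E(t):f_e(t)<C_e(t)\},\tag{1}$$
$$x_v(t+1)=x_v(t)+\lambda\mathbf 1_{v=o}+\sum_{\tau_e=v}f_e(t)-\sum_{\sigma_e=v}f_e(t),\qquad v\ne d.\tag{2}$$

**Definition 1.** A *routing policy* specifies $x(0)$, a feasible equilibrium flow $f(0)$, and each later $f(t)$ as a function of the history. The flow $f(t)$ must vanish outside $\mathcal E(t)$ and keep $x(t+1)\ge0$. We also require $f(1)=f(0)$.

The last requirement says that the first disturbance arrives unannounced. Afterwards a policy may use any information, including the disturbance. It is *oblivious* if it never uses the disturbance or the reduced capacities.

**Remark 1.** The distributed policies of [1] are special cases. There, each node forwards its entire inflow one step later, and splits it knowing only that inflow and which of its outgoing links are active. Flow in transit, and flow lost at a failure, can be counted in $x$. A link deactivated because its head has no active exit is one that the policy stops using.

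### A. Problem formulation

As in [1], the dynamics is *transferring* if $\sum_{\tau_e=d}f_e(t)\to\lambda$, and the *magnitude* of $\delta$ is $\sum_{t,e}\delta_e(t)$.

**Definition 2.** The *margin of resilience* of a policy is the infimum of the magnitudes of the disturbance processes under which the dynamics is not transferring. Its supremum over all routing policies is denoted by $\mathcal R^{\rm opt}$.

Our goal is to determine $\mathcal R^{\rm opt}$ and to find policies that approach it. We also estimate the value $S(\mathcal E)$ of the centralized recursion of [1],
$$S(J)=\sup_{f\in\mathcal X(J)}\ \min_{e\in J}\big(C_e-f_e+S(J\setminus\{e\})\big).\tag{3}$$
Here $\mathcal X(J)$ is the set of feasible equilibrium flows supported on $J\subseteq\mathcal E$, and $S(J)=0$ if this set is empty.

## III. Main Results

### A. Upper bound on the margin of resilience

Define
$$W(X)=\sum_{e\in\partial X}\min\{C_e,\Delta(X)\},\qquad \Gamma=\min_{X\text{ a cut}}\frac{\Delta(X)^2}{W(X)}.\tag{4}$$
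Since $\Delta(X)\le W(X)\le m\Delta(X)$, we have $\Delta_{\min}/m\le\Gamma\le\Delta_{\min}$.

**Theorem 1.** *For every network, $\mathcal R^{\rm opt}\le2\Gamma$ and $S(\mathcal E)\le2\Gamma$.*

The minimizer in (4) need not be a minimum cut. For an integer $\lambda>2$, take one link of capacity $\lambda+1$ followed by $\lambda+2$ parallel unit links. The minimum cut has ratio $1$, whereas $\Gamma=4/(\lambda+2)$.

### B. Headroom policies

A *headroom vector* is a vector $p$ with $0\le p\le C$. It assigns to link $e$ the *rating* $\hat C_e=C_e-p_e$ if $p_e>0$, and $\hat C_e=0$ if $p_e=0$. In both cases $\hat C_e<C_e$. We consider two oblivious policies that respect the ratings.

- *Centralized rerouting.* Let $f(t)$ be any $o$–$d$ flow of value $\lambda$ on $\mathcal E(t)$ with $f(t)\le\hat C$, chosen as a function of $\mathcal E(t)$. If there is none, let $f(t)=0$. Take $x(0)=0$.
- *Back-pressure.* On each active link, let
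$$f_e(t)=\min\Big\{\hat C_e,\ \frac{[x_{\sigma_e}(t)-x_{\tau_e}(t)]^+}{2m}\Big\}.\tag{5}$$
Take $x(0)$ to be an equilibrium of the undisturbed dynamics.

For $r>0$, call $p$ *$r$-safe* if $\hat C(\partial X\setminus F)\ge\lambda$ for every cut $X$ and every link set $F$ with $p(F)<r$.

**Proposition 1.** *If $p$ is $r$-safe, then both policies have margin of resilience at least $r$, and $S(\mathcal E)\ge r$. Under a disturbance of magnitude less than $r$, centralized rerouting keeps the buffers empty and back-pressure keeps them bounded.*

### C. Lower bound on the margin of resilience

A *bond* is a cut $B$ such that both $B$ and $\mathcal V\setminus B$ are connected. Put
$$D_e=\min\{\Delta(B):B\text{ a bond},\ e\in\partial B\},\qquad q_e=\min\{1,C_e/D_e\}.\tag{6}$$
If $e$ leaves no bond, put $D_e=\infty$ and $q_e=0$. Thus $q_e$ is the largest fraction of the residual capacity of a bond that the failure of $e$ can use up. We reserve headroom in proportion to it.

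**Theorem 2.** *Let $\mathcal N$ have no $K_{3,h}$ minor, where $h\geq1$, and let $\theta=\Gamma/\min\{240h,\sqrt m\}$. Then $p=\theta q/2$ is a $(\theta/4)$-safe headroom vector. Consequently,*
$$\frac{\Gamma}{\min\{960h,\,4\sqrt m\}}\ \le\ \mathcal R^{\rm opt}\ \le\ 2\Gamma .$$
*Both policies of Section III-B achieve the lower bound, and the same two bounds hold for $S(\mathcal E)$.*

For planar networks one can take $h=3$. For networks of orientable genus $g$, including those drawn in the plane with $g$ crossings, Euler's formula allows $h=4g+3$. On planar networks, therefore, the one-hop rule (5) with ratings fixed in advance is within a constant factor of every policy, even one that learns the disturbance after it first strikes.

Some resource beyond local splitting of the inflow is needed for this.

**Example 1.** For $k\ge2$, join $o$ to nodes $u_1,\dots,u_k$ by links of capacity $k$, and join each $u_i$ to $d$ by $k$ unit links. Let $\lambda=k^2-k$. The network is planar and $\Gamma=1$.

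Under a distributed policy in the sense of [1], some $u_i$ receives at least $k-1$. One of its unit links can be tripped at cost at most $1/k$. Its inflow stays unchanged while $(o,u_i)$ is active, so all its other unit links fail. The remaining capacity into $d$ is then $\lambda$. Hence every such policy has margin at most $1/k$.

### D. Necessity of the topological condition

**Theorem 3.**

1. *For every integer $k\ge2$ there is an acyclic network with $\Gamma\ge (k/3)\,\mathcal R^{\rm opt}$ whose underlying simple graph has $k^2+3$ nodes and is a minor of $K_{3,k^2+1}$.*
2. *For every integer $\ell\ge1$ there is an acyclic network with $m=3\cdot2^\ell-2$ links and $\Gamma\ge\frac13\sqrt{2^\ell/\ell}\;\mathcal R^{\rm opt}$.*
3. *Let $\mathcal C$ be a minor-closed class of simple graphs. The ratio $\Gamma/\mathcal R^{\rm opt}$ is bounded over all networks with underlying simple graph in $\mathcal C$, and all admissible inflows, if and only if $K_{3,h}\notin\mathcal C$ for some $h$.*

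The networks in part 1 have too few nodes to contain a $K_{3,k^2+1}$ minor. So the factor $O(h)$ in Theorem 2 cannot be replaced by $o(\sqrt h)$. By part 2, the factor $O(\sqrt m)$ is tight up to $O(\sqrt{\log m})$.

### E. Computation on planar networks

Definitions (4) and (6) involve exponentially many cuts. On planar networks it is enough to generate polynomially many.

**Theorem 4.** *Given a planar network with rational $C$ and $\lambda$, one can compute in polynomial time a number $r\ge\Gamma/23040$ and an $r$-safe headroom vector. In particular, $r$ approximates both $\mathcal R^{\rm opt}$ and $S(\mathcal E)$ within an absolute constant factor.*

The constants in Theorems 2 and 4 have not been optimized.

## IV. Proofs of the Main Results

### A. Proof of Theorem 1

For a given policy, let $s=C-f(0)$. At least $\lambda$ units of flow leave each cut $X$, so $s(\partial X)\le\Delta(X)$.

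**Lemma 1.** *If $X$ is a cut, $F\subseteq\partial X$ and $C(F)\ge\Delta(X)$, then the margin of the policy is at most $s(F)$.*

*Proof.* Put $\delta_e(1)=s_e$ on $F$. Since $f(1)=f(0)$, all links of $F$ fail. The other links of $\partial X$ have total capacity at most $\lambda$, and an arbitrarily small further disturbance makes it at most some $\lambda'<\lambda$.

The active set is eventually constant. From then on no active link is overloaded, so at most $\lambda'$ leaves $X$ per step. Since $x\ge0$, the total delivered by time $t$ is at most $\lambda't+O(1)$. The dynamics is not transferring. ∎

Fix a minimizer $X$ in (4). Write $\Delta=\Delta(X)$, $W=W(X)$ and $a_e=\min\{C_e,\Delta\}$.

Order $\partial X$ by nondecreasing $s_e/a_e$, and let $F$ be the shortest initial segment with $a(F)\ge\Delta$. Then $C(F)\geq\Delta$ and $a(F)<2\Delta$. Moreover,
$$s(F)\le a(F)\,\frac{s(\partial X)}{W}\le\frac{2\Delta^2}{W}=2\Gamma .$$
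Lemma 1 gives $\mathcal R^{\rm opt}\le2\Gamma$.

For the recursion (3), we show by downward induction on $|F|$ that
$$S(\mathcal E\setminus F)\le\frac{\Delta}{W}\big(2\Delta-a(F)\big)\qquad\text{whenever }F\subseteq\partial X,\ a(F)\le2\Delta .$$
If $a(F)\ge\Delta$, the left side is zero. Otherwise, every $f\in\mathcal X(\mathcal E\setminus F)$ satisfies
$$(C-f)(\partial X\setminus F)\le\Delta-a(F)\le\frac\Delta W\,a(\partial X\setminus F).$$
So some $e\in\partial X\setminus F$ has $C_e-f_e\le a_e\Delta/W$. Choose this link in (3) and apply the induction hypothesis to $F\cup\{e\}$. The case $F=\emptyset$ gives $S(\mathcal E)\le2\Gamma$. ∎

### B. Proof of Proposition 1

By the max-flow min-cut theorem, whenever $p(F)<r$ there is a flow of value $\lambda$ on $\mathcal E\setminus F$ that respects the ratings. For $F=\emptyset$, this and Lemma 4 in the Appendix provide the initial conditions of both policies. Both satisfy $f(1)=f(0)$.

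Under either policy $f_e(t)\le C_e-p_e$, so a link fails only after losing capacity at least $p_e$. If the disturbance has magnitude less than $r$, the set $F$ of failed links therefore satisfies $p(F)<r$ at all times. Centralized rerouting then delivers $\lambda$ at every step. For back-pressure, apply Lemma 4 from the time at which the active set becomes constant.

Finally, $S(\mathcal E\setminus F)\ge r-p(F)$ by downward induction on $|F|$. This is trivial when $p(F)\ge r$. Otherwise, use in (3) a flow that respects the ratings, for which $C_e-f_e\ge p_e$ on every link. ∎

### C. Proof of Theorem 2

Scaling $C$ and $\lambda$ by a common factor scales $\Gamma$ and leaves $q$ unchanged. In this subsection we may therefore assume $\Gamma=1$, so that every cut has $\Delta(X)\ge1$.

Put $w_e=\min\{C_e,D_e\}$ if $D_e<\infty$, and $w_e=0$ otherwise. Then $q_e=w_e/D_e$ and $q_e\le w_e\le C_e$.

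A *separator* is a link set that contains $\partial X$ for some cut $X$. For a separator $A$, define
$$\rho(A)=C(A)-\lambda,\qquad \Psi(A)=\rho(A)-\frac{q(A)}{240h}-\frac12\sqrt{w(A)} .$$

**Lemma 2.** *Every separator $A$ contains $\partial B$ for some bond $B$, and satisfies $1\le w(A)\le\rho(A)^2$. Adding a link to a separator does not decrease $\Psi$.*

*Proof.* Let $\partial X\subseteq A$. Let $X'$ be the component of $o$ in $X$, and let $Z$ be the component of $d$ in $\mathcal V\setminus X'$. Every other component of $\mathcal V\setminus X'$ is adjacent to $X'$. Hence $B=\mathcal V\setminus Z$ is a bond, and $\partial B\subseteq\partial X'\subseteq\partial X$.

On $\partial B$ we have $1\le D_e\le\Delta(B)$. Since $C(\partial B)\ge1$ and $\Gamma=1$,
$$1\le\sum_{e\in\partial B}\min\{C_e,1\}\le w(\partial B)\le W(B)\le\Delta(B)^2 .$$
Adding a new link $e$ to a set of $w$-weight at least one raises $\rho$ by $C_e$. It raises $q$ by at most $C_e$ and $\sqrt w$ by at most $C_e/2$. The remaining claims follow. ∎

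The next proposition is the main step. The square-root term in $\Psi$ is there to pay for splitting a separator in two.

**Proposition 2.** *If $\mathcal N$ has no $K_{3,h}$ minor, then $\Psi(A)\ge0$ for every separator $A$. In particular, without the normalization $\Gamma=1$,*
$$\frac{\Gamma}{240h}\,q(\partial X)\le\Delta(X)\qquad\text{for every cut }X.\tag{7}$$

Suppose that the proposition is false. Among separators with $\Psi<0$, choose one, $L$, of least capacity. By Lemma 2, $L=\partial U$ for a bond $U$. We first show that a cut of small residual capacity cannot divide $L$ into two heavy parts.

For a cut $Y$, call a partition $L=L_1\sqcup L_2$ a *$Y$-split* if there is a partition $\partial Y=J_1\sqcup J_2$ such that $L_1\cup J_1$ and $L_2\cup J_2$ are both separators. Parts may be empty. Let $Q(Y)$ be the component of $d$ in $\mathcal V\setminus(U\cup Y)$.

**Lemma 3.** *Let $Y$ be a cut.*

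*(a) Every $Y$-split satisfies $\min\{w(L_1),w(L_2)\}<12\Delta(Y)^2$.*

*(b) Let $Z$ be a union of components of $U\setminus Y$. Then $L_1=\{e\in L:\sigma_e\in Z\}$ and $L_2=L\setminus L_1$ form a $Y$-split.*

*(c) A partition of $L$ is a $Y$-split if $L_1$ contains all links from $U\setminus Y$ to $Q(Y)$, and $L_2$ contains all links of $L$ with tail in $Y$.*

*Proof.* (a) Put $y=\Delta(Y)$ and $A_i=L_i\cup J_i$. Then
$$\rho(A_1)+\rho(A_2)\le\rho(L)+y.\tag{8}$$
Suppose that $a=w(L_1)$ and $b=w(L_2)$ are both at least $12y^2$. Lemma 2 gives $\rho(A_i)>y$ for both $i$, and then (8) gives $\rho(A_i)<\rho(L)$ for both $i$. By the choice of $L$, both $\Psi(A_i)$ are nonnegative. Adding these two inequalities and using (8),
$$\Psi(L)\ge\tfrac12\big(\sqrt a+\sqrt b-\sqrt{a+b}\big)-y .$$
The expression in parentheses is increasing in each of $a$ and $b$. So the right side is at least $\big(\sqrt3\,(2-\sqrt2)-1\big)y>0$, a contradiction.

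(b) Let $J_2$ consist of the links of $\partial Y$ with head in $Z$, and let $J_1=\partial Y\setminus J_2$. Both $Y\cup Z$ and $U\setminus Z$ are cuts.

A link leaving $Y\cup Z$ lies in $J_1$ if its tail is in $Y$. If its tail is in $Z$, its head cannot lie in another component of $U\setminus Y$, so the link is in $L_1$.

A link leaving $U\setminus Z$ lies in $L_2$ if its head is outside $U$. If its head is in $Z$, its tail must be in $Y$, so the link is in $J_2$.

(c) Let $J_2$ consist of the links of $\partial Y$ with head in $U$, and let $J_1=\partial Y\setminus J_2$. A link entering $Q(Y)$ has its tail in $Y$ or in $U\setminus Y$, and so lies in $J_1$ or $L_1$. A link leaving $U\cap Y$ has its head outside $U$ or in $U\setminus Y$, and so lies in $L_2$ or $J_2$. Both $\mathcal V\setminus Q(Y)$ and $U\cap Y$ are cuts. ∎

*Proof of Proposition 2.* We claim that for every $D>0$,
$$w(\{e\in L:D_e\le D\})<(60hD)^2.\tag{9}$$
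The claim implies
$$q(L)=\int_0^\infty\frac{w(\{e\in L:D_e\le D\})}{D^2}\,\mathrm dD\le\int_0^\infty\min\Big\{(60h)^2,\frac{w(L)}{D^2}\Big\}\mathrm dD=120h\sqrt{w(L)} .$$
Then $\Psi(L)\ge\rho(L)-\sqrt{w(L)}\ge0$, contrary to the choice of $L$.

It remains to prove (9). Suppose that it fails for some $D$. We construct a $K_{3,h}$ minor in four steps.

Put $k=5h$, $\eta=1/12$ and $T=\{e\in L:D_e\le D\}$. Then $w(T)\ge144k^2D^2$, and $D\ge1$ because $T$ is nonempty. Define a probability measure on links by $\mu(A)=w(A\cap T)/w(T)$. For a node set $Z$, write $\nu(Z)=\mu(\{e:\sigma_e\in Z\})$.

Call a cut $Y$ *small* if $\Delta(Y)\le kD$. For such a cut, Lemma 3(a) gives:
$$\text{neither part of a }Y\text{-split has }\mu\text{-measure in }[\eta,1-\eta].\tag{10}$$
Lemma 2 gives $\mu(\partial Y)<\eta$. Every single link also has measure less than $\eta$, since $w_e\le D\le D^2$ on $T$.

**Step 1: small cuts lie essentially on one side of $L$.** Call a small cut $Y$ *upstream* if $\mu(\{e:\sigma_e\in Y\})<2\eta$, and *downstream* if $\mu(\{e:\tau_e\notin Y\})<2\eta$.

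Apply (10) to the split of Lemma 3(b) with $Z=U\setminus Y$. Either $\nu(Y)<\eta$ or $\nu(U\setminus Y)<\eta$. In the first case $Y$ is upstream. In the second it is downstream, because a link with head outside $Y$ either has its tail outside $Y$ or belongs to $\partial Y$. This alternative also shows that every upstream cut has $\nu(Y)<\eta$.

For each $e\in T$, fix a bond $B_e$ with $e\in\partial B_e$ and $\Delta(B_e)\le D$. Each $B_e$ is upstream or downstream.

Consider reversing all links, exchanging $o$ and $d$, and replacing each cut by its complement. This preserves bonds, separators, $\Psi$, $L$ and $\mu$, and it exchanges upstream with downstream. We may thus assume that
$$T_0=\{e\in T:B_e\text{ is upstream}\}\quad\text{satisfies}\quad\mu(T_0)\ge\tfrac12 .$$

By submodularity of cut capacity, any cuts $Y,Y'$ satisfy
$$\Delta(Y\cup Y')\le\Delta(Y)+\Delta(Y')-\Delta(Y\cap Y')\le\Delta(Y)+\Delta(Y').$$
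Hence every nonempty union of at most $k$ bonds $B_e$ with $e\in T_0$ is small. It is also upstream, by induction: a small union of two upstream cuts has $\nu<2\eta$.

**Step 2: most of $L$ survives the deletion of an upstream cut.** Let $Y$ be upstream, so that $\nu(U\setminus Y)>1-\eta$.

If every component of $U\setminus Y$ had $\nu<\eta$, some union of components would have $\nu\in[\eta,2\eta)$. This would contradict Lemma 3(b) and (10). So some component $P(Y)$ has $\nu(P(Y))\ge\eta$, and the same two facts give $\nu(P(Y))>1-\eta$. In particular, $P(Y)$ is unique.

Next start with $L_2=\{e\in L:\sigma_e\in Y\}$, which has measure less than $\eta$. Add to it, one at a time, the other links of $L$ whose heads are outside $Q(Y)$. By Lemma 3(c), each stage gives a $Y$-split. Each addition raises the measure by less than $\eta$, so by (10) the measure stays below $\eta$. Therefore the links from $U\setminus Y$ to $Q(Y)$ have measure greater than $1-\eta$.

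Let $\operatorname{core}(Y)$ be the set of links from $P(Y)$ to $Q(Y)$. We have shown that
$$\mu(\operatorname{core}(Y))>1-2\eta=\tfrac56.\tag{11}$$

**Step 3: sampling.** Draw $e_1,\dots,e_k$ independently from $\mu$ conditioned on $T_0$. Write
$$B_i=B_{e_i},\qquad Y=\bigcup_jB_j,\qquad Y_i=\bigcup_{j\ne i}B_j .$$
All these cuts are upstream. Call $i$ *good* if $e_i\in\operatorname{core}(Y_i)$.

The link $e_i$ is independent of $Y_i$. By (11) and $\mu(T_0)\ge1/2$, each index is good with probability greater than $2/3$. Since $k=5h$, we can fix an outcome with at least $3h$ good indices.

For a good index $i$, the node $\sigma_{e_i}$ lies in $B_i\setminus Y_i$. Let $M_i$ be its component in that set. The set $B_i$ is connected and contains $o\in Y_i$. Hence $M_i$ is adjacent to $B_{\phi(i)}$ for some index $\phi(i)\ne i$.

Form the graph on $\{1,\dots,k\}$ with an edge $\{i,\phi(i)\}$ for each good $i$. Each of its subgraphs has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore 3-colorable. Choose a set $I$ of $h$ good indices of one color. Then $\phi(i)\notin I$ for every $i\in I$.

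**Step 4: the minor.** Put $H_0=\bigcup_{j\notin I}B_j$. This set is connected, because every $B_j$ is connected and contains $o$. For $i\in I$,
$$H_0\cup\bigcup_{j\in I\setminus\{i\}}M_j\ \subseteq\ Y_i.\tag{12}$$
Thus $H_0$ and the sets $M_i$, $i\in I$, are pairwise disjoint. Each $M_i$ is adjacent to $H_0$, since $\phi(i)\notin I$.

Fix a node $z\in P(Y)$. The set $P(Y)$ is connected, lies in $U\setminus Y_i$, and has $\nu>1-\eta$. It is therefore contained in $P(Y_i)$. Neither $z$ nor $d$ lies in $Y$, so neither lies in any $M_i$.

For each $i\in I$, take two paths:

- a path from $z$ to $\sigma_{e_i}$ inside $P(Y_i)$;
- a path from $d$ to $\tau_{e_i}$ inside $Q(Y_i)$, extended across $e_i$ to $\sigma_{e_i}$.

Both exist because $i$ is good. Stop each path just before its first node in $M_i$. Let $H_1$ be the union of the stopped paths from $z$, and $H_2$ the union of the stopped paths from $d$.

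Each of $H_1,H_2$ is connected and adjacent to every $M_i$. They are disjoint, because $H_1\subseteq U$ and $H_2\cap U=\emptyset$. The two stopped paths with index $i$ avoid $Y_i\cup M_i$. By (12), they avoid $H_0$ and every $M_j$ with $j\in I$.

Hence $H_0,H_1,H_2$ and $(M_i)_{i\in I}$ form a $K_{3,h}$ minor. This contradiction proves (9), and with it the proposition. ∎

*Proof of Theorem 2.* For a bond $B$, Lemma 2 gives
$$q(\partial B)\le\min\{m,\Delta(B)^2\}\le\sqrt m\,\Delta(B).$$
Together with (7), this yields $\theta q(\partial B)\le\Delta(B)$, that is, $p(\partial B)\le\Delta(B)/2$. Also $p\le C$, because $\theta\le1$ and $q\le C$.

Now let $p(F)<\theta/4$, so that $q(F)<1/2$. Every $e\in F\cap\partial B$ has $q_e<1$, and hence $C_e=q_eD_e\le q_e\Delta(B)$. Thus $C(F\cap\partial B)\le\Delta(B)/2$. All links of $\partial B$ have positive headroom, so
$$\hat C(\partial B\setminus F)\ge C(\partial B)-p(\partial B)-C(F\cap\partial B)\ge\lambda .$$
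By Lemma 2, $\hat C(\partial X\setminus F)\ge\lambda$ follows for every cut $X$. Hence $p$ is $(\theta/4)$-safe. The remaining assertions follow from Proposition 1 and Theorem 1. ∎

### D. Proof of Theorem 3

**Part 1.** Put $M=k^2$ and $\lambda=M^3-M$. The nodes are $o,d,z,u_1,\dots,u_M$. For each $i$ there are

- a link $(o,u_i)$ of capacity $M^2$;
- a link $(u_i,z)$ of capacity $M$;
- a bundle of $M^2$ unit links from $u_i$ to $d$.

There is also a link $(z,d)$ of capacity $kM$. The underlying graph is $K_{3,M}$ plus the edge $zd$, which is a minor of $K_{3,M+1}$.

A cut that contains $j$ of the nodes $u_i$, but not $z$, has $\Delta=(j+1)M$ and
$$W\le M\Delta+jM^2+jM\le(1+3j)M^2\le\Delta^2 .$$
A cut that contains $z$ has $\Delta=(k+1)M$ and $W\le M^3+kM\le\Delta^2$. So $\Gamma\ge1$.

Fix a policy and let $s=C-f(0)$. The cut $\mathcal V\setminus\{d\}$ shows that $s$ sums to at most $(k+1)M$ over all bundles. It therefore sums to at most $k+1$ over the bundle of some $u_i$.

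Let $F$ consist of the $2M$ links of that bundle with the smallest $s_e$. Then $s(F)\le2(k+1)/M\le3/k$, and $C(F)=2M=\Delta(\{o,u_i\})$. Lemma 1 gives $\mathcal R^{\rm opt}\le3/k$.

**Part 2.** Put $M=2^\ell$ and $\lambda=\ell M$. Take a complete binary tree of depth $\ell$, directed away from its root $o$. Give each link into a node of height $j$ the capacity $\ell2^j$, and then identify the $M$ leaves with $d$. These capacities form a flow of value $\lambda$, so the tree links leaving any cut have capacity at least $\lambda$. Add a node $z$, a unit link to $z$ from every non-leaf tree node, and a link $(z,d)$ of capacity $\sqrt\lambda$. There are $3M-2$ links.

A cut with $j$ tree nodes that does not contain $z$ has $\Delta\ge j$ and at most $3j$ outgoing links. Its ratio in (4) is at least $1/3$. A cut that contains $z$ has $\Delta\ge\sqrt\lambda$ and $W\le\lambda+\Delta\le2\Delta^2$. So $\Gamma\ge1/3$.

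Under any policy, the cut $\mathcal V\setminus\{d\}$ shows that some tree link $e$ into $d$ has $s_e\le\sqrt\lambda/M=\sqrt{\ell/M}$. The $\ell$ nodes on the tree path from $o$ to $\sigma_e$ form a cut that no tree link enters. Its residual capacity is therefore $\ell=C_e$. Lemma 1 gives $\mathcal R^{\rm opt}\le\sqrt{\ell/M}$.

**Part 3.** If $K_{3,h}\notin\mathcal C$, then no graph in $\mathcal C$ has it as a minor, and Theorem 2 applies. Otherwise $\mathcal C$ contains the underlying graphs of all the networks in part 1. ∎

### E. Proof of Theorem 4

We use the following result of Zenklusen [11, Sec. 4.2], which extends an algorithm of Phillips [10] to directed networks. Consider a planar directed network with one source, one sink, integer capacities, positive integer removal costs on the links, and a budget $b$. A link set of cost at most $b$ whose removal minimizes the maximum flow can be found in time polynomial in $b$ and the input size. Rational capacities are handled by scaling, and links of zero cost by removing them beforehand.

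Start with $\tilde q=0$ and $\theta=\Delta_{\min}$, and repeat the following steps.

1. While some cut satisfies $\theta\tilde q(\partial X)>\Delta(X)$, halve $\theta$.
2. Let $p=\theta\tilde q/2$, with ratings $\hat C$. Search for a link set $F$ and a cut $X$ such that
$$\sum_{e\in F}\lfloor8m\tilde q_e\rfloor\le m,\qquad\hat C(\partial X\setminus F)<\lambda .$$
If there are none, return $p$ and $r=\theta/16$.
3. Find a bond $B$ with $\partial B\subseteq\partial X$, as in Lemma 2. For each $e\in\partial B$, replace $\tilde q_e$ by $\max\{\tilde q_e,\min\{1,C_e/\Delta(B)\}\}$.

*Correctness.* By (6), $\tilde q\le q$ throughout. Since $\theta\le\Delta_{\min}\le D_e$, we also have $\theta\tilde q\le C$. By (7) with $h=3$, step 1 never halves a value $\theta\le\Gamma/720$. So $\theta\ge\Gamma/1440$ and $r\ge\Gamma/23040$.

If $p(F)<r$, then $\tilde q(F)<1/8$, so $F$ meets the budget in step 2. The returned vector is therefore $r$-safe.

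*Running time.* Each test in step 1 is a minimum cut computation with the nonnegative capacities $C-\theta\tilde q$. There are $O(\log m)$ halvings in total, because $\Gamma\ge\Delta_{\min}/m$. Step 2 is an interdiction problem with budget $m$, followed by a minimum cut computation.

Suppose that step 3 is reached. The budget constraint gives $\tilde q(F)\le2m/(8m)=1/4$. Add to $F$ all links with $\tilde q_e=0$; both conditions of step 2 remain true. Step 1 ensures $p(\partial B)\le\Delta(B)/2$, so
$$\lambda>\hat C(\partial B\setminus F)\ge C(\partial B)-\tfrac12\Delta(B)-C(F\cap\partial B).$$
Hence $C(F\cap\partial B)>\Delta(B)/2$, and after the update $\tilde q(F)>1/2$. Some coordinate of $\tilde q$ has therefore become positive or more than doubled.

Coordinates never decrease, and their positive values lie between $\min_eC_e/C(\mathcal E)$ and $1$. So step 3 runs at most $m\big(1+\log_2(C(\mathcal E)/\min_eC_e)\big)$ times. Each $\tilde q_e$ is $0$, $1$, or of the form $C_e/\Delta(B)$, so all numbers have polynomial length.

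The last assertion of the theorem follows from Proposition 1 and Theorem 1. ∎

## V. Conclusions and Future Work

When overloaded links trip, the cut quantity $\Gamma$ takes over the role of the min-cut residual capacity. It gives the optimal margin of resilience within a constant factor on exactly those minor-closed classes that omit some $K_{3,h}$. On these classes, fixed link ratings are enough for near-optimal resilience, when combined with centralized rerouting or with buffered one-hop feedback.

Several questions remain. The worst-case dependence on $h$ lies between order $\sqrt h$ and order $h$. Our polynomial-time algorithm covers only planar networks. Multiple origins, multiple commodities and prescribed buffer sizes are not treated. It would also be interesting to find a quantity that replaces $\Gamma$ on the networks of Theorem 3.

## Appendix

The following lemma uses the standard interpretation of back-pressure as a gradient method.

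**Lemma 4.** *Let the active set be a fixed set $J$ that supports an $o$–$d$ flow $g\le\hat C$ of value $\lambda$. From any nonnegative initial state, the iteration (2), (5) stays nonnegative and converges to an equilibrium. The flow into $d$ converges to $\lambda$.*

*Proof.* Node $v$ sends at most $x_v/2$ in one step, so the state stays nonnegative. Define
$$\varphi_e(y)=\int_0^y\min\Big\{\hat C_e,\frac{[s]^+}{2m}\Big\}\mathrm ds,\qquad \Phi(x)=\sum_{e\in J}\varphi_e(x_{\sigma_e}-x_{\tau_e})-\lambda x_o ,$$
with $x_d=0$. The iteration is $x(t+1)=x(t)-\nabla\Phi(x(t))$. The function $\Phi$ is convex. Its gradient is 1-Lipschitz, since each link contributes at most $1/m$ to the Lipschitz constant.

Because $0\le g_e\le\hat C_e$, we have $\varphi_e(y)\ge g_ey-mg_e^2$ for all $y$. Flow conservation gives $\sum_eg_e(x_{\sigma_e}-x_{\tau_e})=\lambda x_o$. Hence $\Phi\ge-m\sum_eg_e^2$.

The function $\Phi$ is quadratic on each of finitely many polyhedra that cover its domain. A quadratic that is bounded below on a nonempty polyhedron attains its minimum there [16], so $\Phi$ has a minimizer.

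Gradient descent with unit step, applied to a convex function on a Euclidean space that has a 1-Lipschitz gradient and a minimizer, converges to a minimizer [17]. At the limit $\nabla\Phi=0$. This says that the flows (5) form an $o$–$d$ flow of value $\lambda$. ∎
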